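# Worst-case Optimal Submodular Extensions via Constant Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular extension of an energy function yields an upper bound on its log-partition function. Pansari, Russell and Kumar proposed that two particular extensions, for the Potts and hierarchical Potts models, are worst-case optimal. Their argument rests on the Unique Games hardness of metric labeling. We give a proof of a few lines that uses only constant labelings and the convexity of log-sum-exp. We also show that (i) these extensions minimise the worst-case error per unit of edge weight; (ii) no extension improves on the worst-case MAP ratio of 2 for the Potts model; and (iii) no extension built edge by edge improves on them on any instance. Finally, a counterexample shows that "tighter" in the definition of worst-case optimality must mean strictly tighter.

## 1 Introduction

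The marginals of a discrete conditional random field (CRF) can be approximated by bounding its energy from below with a modular function. Djolonga and Krause (2014) introduced this scheme for submodular energies. Zhang et al. (2015) carried it over to Potts energies by extending the energy to a submodular function on a larger ground set. Many such extensions exist, and they give different bounds. The main theorem of Pansari, Russell and Kumar (2018), henceforth PRK, singles out one extension for the Potts model and one for the hierarchical Potts model. It states that no other choice is tighter on every instance.

PRK send the temperature to zero and recognise the linear programming (LP) relaxations of Kleinberg and Tardos (2002). They then appeal to Manokaran et al. (2008), who showed that these relaxations are optimal under the Unique Games Conjecture. A recent preprint announces a proof of the conjecture (OpenAI, 2026), which would remove the hypothesis but not shorten the argument. Moreover, hardness constrains only efficiently computable relaxations at zero temperature, whereas the theorem concerns all extensions at temperature one.

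In this work, we observe that it suffices to test a competing extension on the labelings that give all variables the same label. This has three consequences. First, the proof needs no limit, LP or hardness result. Second, it covers both models at once, on any graph and against extensions of any computational cost. Third, it supplies the lower bound in an exact minimax theorem for the error. Appendix A contains the whole proof of the theorem, including PRK's identities linking the extensions to LPs. Section 7 and Appendix B treat stronger notions of optimality and are not needed for it.

The closest unconditional result we know is due to Kolmogorov (2012, Theorem 11): for binary pairwise energies, roof duality dominates every bisubmodular relaxation. Several of our tools are also known. Chekuri and Ene (2011) treat the Potts LP as a Lovász extension. The entropy form of the bound appears in Zhang et al. (2015) and Shpakova and Bach (2016). Risteski (2016) analyses variational bounds by rounding them to a distribution, as we do in Proposition 3.

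## 2 Preliminaries

**Submodular Functions** A function $F:2^V\to\mathbb R$ is submodular if $F(A\cup A')+F(A\cap A')\le F(A)+F(A')$ for all $A,A'$. Equivalently, its second difference in any two distinct elements is nonpositive. We take $F(\emptyset)=0$ throughout. For $s\in\mathbb R^V$, write $s(A)=\sum_{v\in A}s_v$. The extended polymatroid of $F$ is
$$EP(F)=\{s: s(A)\le F(A)\text{ for all }A\subseteq V\}.$$

**Lovász Extension** For any set function $F$ and $z\in[0,1]^V$, let
$$f(z)=\int_0^1F(\{v:z_v>\theta\})\,d\theta .$$
This is linear in $F$ and continuous in $z$, and $f(\mathbf 1_A)=F(A)$.

**Property 1** (Edmonds, 1970). *If $F$ is submodular, then $f(z)=\max_{s\in EP(F)}\langle z,s\rangle$. In particular, $f$ is convex.*

**Property 2** (Gibbs variational principle). *For a function $u$ on a finite set, $\log\sum_x e^{-u(x)}=\max_\mu\,(H(\mu)-\mathbb E_\mu u)$, where $\mu$ ranges over distributions and $H$ is the entropy.*

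**CRF and Energy Functions** There are $N$ variables, $L$ labels and a set $\mathcal N$ of edges with weights $w_{ab}\ge0$. Given a distance $d$ on the labels, the energy and partition function are
$$E(x)=\sum_a\phi_a(x_a)+\sum_{(a,b)\in\mathcal N}w_{ab}\,d(x_a,x_b),\qquad Z=\sum_xe^{-E(x)}.$$
Let $\Delta$ be the set of tuples $y=(y_1,\dots,y_N)$ of distributions on the labels, and let $H(y)=\sum_aH(y_a)$.

## 3 Review: Upper Bounds from Submodular Extensions

**Submodular Extensions** An *encoding* gives each variable $a$ its own block $V_a$ of the ground set $V$, and represents its label $i$ by a subset $A_{ai}\subseteq V_a$. A labeling $x$ is represented by the *valid* set $A_x=\bigcup_aA_{a,x_a}$. A point $y\in\Delta$ is represented by $z(y)=\sum_{a,i}y_{ai}\mathbf 1_{A_{ai}}$. A *submodular extension* of $E$ is a submodular function $F$ with $F(A_x)=E(x)$ for all $x$.

**Upper Bound on Log-Partition** Put $\Lambda(u)=\log\sum_ie^{-u(i)}$ and $s_a(i)=s(A_{ai})$. Expanding a product of sums gives
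$$g(s):=\log\sum_xe^{-s(A_x)}=\sum_a\Lambda(s_a).$$
Every $s\in EP(F)$ satisfies $g(s)\ge\log Z$. The best such bound, and its version at temperature $T>0$, are
$$B(F)=\inf_{s\in EP(F)}g(s),\qquad B_T(F)=\inf_{s\in EP(F)}T\,g(s/T).$$

## 4 Worst-case Optimal Submodular Extensions

**Definition** An *extension family* $\mathcal F$ assigns a submodular extension $\mathcal F(E)$ to each energy $E$ in a class $\mathcal E$. The family $\mathcal F_{opt}$ is *worst-case optimal* if no family is tighter on all instances:
$$\nexists\,\mathcal F:\quad B(\mathcal F(E))<B(\mathcal F_{opt}(E))\quad\text{for all }E\in\mathcal E.\tag{1}$$

This is the definition that PRK give in words. Their displayed formula has $\le$ in place of $<$, which cannot hold because $\mathcal F=\mathcal F_{opt}$ violates it. Proposition 6 shows that the version with $\le$ remains false even if $\mathcal F$ must be strictly tighter on some instance. We therefore prove (1).

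**Using Constant Labelings** On its own, (1) could be witnessed by an energy without edges. We prove more, by finding witnesses on every graph and for every choice of weights. A constant labeling pays no pairwise cost. So if all variables share one unary potential, the average of the vectors $s_a$ lies below that potential, whichever extension is used. Convexity turns this into a lower bound on $g(s)$.

## 5 Potts Model

Here $d(i,j)=[i\ne j]$.

**LP Relaxation** The relaxation of Kleinberg and Tardos (2002) is
$$\text{(P-LP)}\qquad\min_{y\in\Delta}\ \widetilde E(y)=\sum_{a,i}\phi_a(i)y_{ai}+\sum_{(a,b)\in\mathcal N}\sum_i\frac{w_{ab}}2|y_{ai}-y_{bi}|.$$

**Set Encoding** The 1-of-$L$ encoding has $V_a=\{v_{a1},\dots,v_{aL}\}$ and $A_{ai}=\{v_{ai}\}$, so that $z(y)=y$.

**Worst-case Optimal Submodular Extension** The extension of Zhang et al. (2015) is
$$F_{Potts}(A)=\sum_{v_{ai}\in A}\phi_a(i)+\sum_{(a,b)\in\mathcal N}\sum_i\frac{w_{ab}}2\,\big[\,|A\cap\{v_{ai},v_{bi}\}|=1\,\big].$$

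**Proposition 1.** *$F_{Potts}$ is a submodular extension of $E$, and the following hold.*

1. *Take any graph and weights, and let all variables have the same unary potential. Then $B(F)\ge B(F_{Potts})$ for every submodular extension $F$, in any encoding. Hence $F_{Potts}$ is worst-case optimal.*
2. *For every energy, the Lovász extension of $F_{Potts}$ at $z(y)$ is the objective $\widetilde E(y)$ of (P-LP).*
3. *For every energy and every submodular extension $F$,*
$$B_T(F)=\max_{y\in\Delta}\big(T\,H(y)-f(z(y))\big).\tag{2}$$
*Hence $B_T(F)\to-\min_{y\in\Delta}f(z(y))$ as $T\to0$.*

(Proof in Appendix A.)

## 6 Hierarchical Potts

Now the labels are the leaves of a rooted tree. For a non-root node $t$, let $\ell_t\ge0$ be the length of the edge above $t$, and let $C_t$ be the set of leaves in its subtree. The path distance is
$$d(i,j)=\sum_t\ell_t\,\big[\,\text{exactly one of }i,j\text{ lies in }C_t\,\big].\tag{3}$$
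PRK require the lengths to decay geometrically, but we need no such condition.

**LP Relaxation** With $y_a(C)=\sum_{i\in C}y_{ai}$, the relaxation is
$$\text{(T-LP)}\qquad\min_{y\in\Delta}\ \widetilde E(y)=\sum_{a,i}\phi_a(i)y_{ai}+\sum_{(a,b)\in\mathcal N}w_{ab}\sum_t\ell_t\,|y_a(C_t)-y_b(C_t)|.$$

**Set Encoding** The block $V_a$ has an element $v_{at}$ for each non-root node $t$, and $A_{ai}=\{v_{at}:i\in C_t\}$. Thus $z(y)_{at}=y_a(C_t)$. Written in the variables $z$, the relaxation is PRK's (T-LP-FULL).

**Worst-case Optimal Submodular Extension** Let $m\in\mathbb R^V$ equal $\phi_a(i)$ at $v_{ai}$ for each leaf $i$, and zero elsewhere. PRK's extension is
$$F_{hier}(A)=m(A)+\sum_{(a,b)\in\mathcal N}w_{ab}\sum_t\ell_t\,\big[\,|A\cap\{v_{at},v_{bt}\}|=1\,\big].$$

**Proposition 2.** *For every tree, all statements of Proposition 1 hold with $F_{hier}$ and (T-LP) in place of $F_{Potts}$ and (P-LP).*

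(Proof in Appendix A.)

A star with edges of length $1/2$ gives the Potts model, so Proposition 2 contains Proposition 1. Together they cover Propositions 1–4 of PRK.

## 7 Stronger Notions of Optimality

The proofs for this section are in Appendix B.

**Worst-case Error** Let $W=\sum_{(a,b)}w_{ab}$. For a distribution $\pi$ on the labels, let $\delta(\pi)=\sum_{i,j}\pi_i\pi_jd(i,j)$, and put $\gamma=\max_\pi\delta(\pi)$. For the Potts model, $\gamma=1-1/L$.

**Proposition 3.** *Fix any tree. Every extension family satisfies*
$$\sup_{E:\,W>0}\frac{B(\mathcal F(E))-\log Z}{W}\ \ge\ \gamma,$$
*and $F_{hier}$ attains equality.*

**Worst-case Ratio** By (2), an extension gives the lower bound $\min_\Delta f$ on the MAP energy at zero temperature. For Potts energies with nonnegative unaries, Kleinberg and Tardos (2002) proved that $\min_xE(x)\le2\min_\Delta\widetilde E$. No extension improves on this factor, however expensive it is to compute.

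**Proposition 4.** *For each $L\ge3$, there is a Potts energy with nonnegative unaries for which $\min_xE(x)\ge L-1$, while every submodular extension in the 1-of-$L$ encoding has $\min_\Delta f\le L/2$.*

**Optimality on Every Instance** Call $F$ *decomposable* if $F=\sum_kF_k$, where each $F_k$ is a submodular extension of an energy $E_k$ whose graph is a forest. The $E_k$ must share the distance $d$, and their unaries and weights must add up to those of $E$. This includes every extension assembled one potential at a time.

**Proposition 5.** *For every hierarchical Potts energy and every decomposable extension $F$, we have $f(z(y))\le\widetilde E(y)$ on $\Delta$. Hence $B_T(F)\ge B_T(F_{hier})$ for all $T>0$.*

The restriction to decomposable extensions cannot be dropped.

**Proposition 6.** *There is a Potts energy with 8 labels and 98 variables that has a submodular extension $F$, in the 1-of-$L$ encoding, with $B(F)<B(F_{Potts})$.*

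A family that uses this $F$ on this energy, and $F_{Potts}$ on all others, is never looser than $F_{Potts}$ and is once strictly tighter. This refutes the non-strict reading of (1).

## 8 Discussion

Worst-case optimality of the Potts and hierarchical Potts extensions follows from convexity and does not depend on computational hardness. The minimax error is also elementary for every tree, as is the optimal ratio for the Potts model. We have not reproved the hardness theorem of Manokaran et al. (2008), which concerns arbitrary efficient algorithms. It applies to these extensions as before, through parts 2 and 3 of Propositions 1 and 2. We leave open whether a non-decomposable family of unrestricted cost can improve the worst-case MAP ratio for a general tree.

# Appendix

## A Proofs for the Potts and Hierarchical Potts Extensions

**Proof of Propositions 1 and 2.** The function $F_{hier}$ is the modular function $m$ plus a nonnegative cut function. So it is submodular and $m\in EP(F_{hier})$. By (3), $F_{hier}(A_x)=E(x)$.

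*Part 1.* Suppose $\phi_a=\phi$ for all $a$. Let $F$ be any extension, and let $s\in EP(F)$. The constant labeling $(i,\dots,i)$ has energy $N\phi(i)$, so $\sum_as_a(i)\le N\phi(i)$ for every $i$. Since $\Lambda$ is convex and decreasing in each coordinate,
$$g(s)=\sum_a\Lambda(s_a)\ \ge\ N\Lambda\Big(\frac1N\sum_as_a\Big)\ \ge\ N\Lambda(\phi)=g(m)\ \ge\ B(F_{hier}).\tag{4}$$
Thus $B(F)\ge B(F_{hier})$. No family is tighter on this energy, which proves (1).

*Part 2.* A uniform threshold $\theta\in[0,1]$ selects $v$ with probability $z_v$. It selects exactly one of $v,v'$ with probability $|z_v-z_{v'}|$. Taking expectations term by term in $F_{hier}$, at $z=z(y)$, gives $\widetilde E(y)$.

*Part 3.* Property 2, applied to each variable, gives
$$T\,g(s/T)=\max_{y\in\Delta}\big(T\,H(y)-\langle z(y),s\rangle\big).$$
The bracket is continuous, concave in $y$ and affine in $s$. Both domains are convex and $\Delta$ is compact. By the minimax theorem (Sion, 1958), the infimum over $s\in EP(F)$ therefore commutes with the maximum over $y$. Property 1 now gives (2). The limit follows from $0\le H(y)\le N\log L$. ∎

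## B Proofs for the Stronger Notions of Optimality

**Proof of Proposition 3.** *Lower bound.* Take a distribution $\pi$ with full support and set $\phi_a=-\log\pi$ for all $a$. Take any graph with weights $\varepsilon w_{ab}$, where $\sum w_{ab}=1$, so that $W=\varepsilon$. By (4), every extension has $B(F)\ge N\Lambda(-\log\pi)=0$. With the $x_a$ drawn independently from $\pi$,
$$\log Z=\log\mathbb E\exp\Big(-\varepsilon\sum_{(a,b)}w_{ab}\,d(x_a,x_b)\Big)=-\varepsilon\,\delta(\pi)+O(\varepsilon^2).$$
Let $\varepsilon\to0$, and then let $\pi$ approach a maximiser of $\delta$.

*Upper bound.* By (2), $B(F_{hier})=H(y)-\widetilde E(y)$ for some $y\in\Delta$. Draw the $x_a$ independently from the $y_a$. Property 2 gives $\log Z\ge H(y)-\mathbb E\,E(x)$, so the error is at most $\mathbb E\,E(x)-\widetilde E(y)$.

The unary terms of this difference cancel. Fix an edge $(a,b)$ and a node $t$, and let $\alpha\le\beta$ be the two numbers $y_a(C_t)$ and $y_b(C_t)$. Their contribution is $w_{ab}\ell_t$ times
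$$(\alpha+\beta-2\alpha\beta)-(\beta-\alpha)=2\alpha(1-\beta)\le\alpha(1-\alpha)+\beta(1-\beta).$$
By (3), $\sum_t\ell_t\,\pi(C_t)(1-\pi(C_t))=\delta(\pi)/2\le\gamma/2$ for every $\pi$. So each edge contributes at most $\gamma w_{ab}$. ∎

**Remark 1.** In the 1-of-$L$ encoding, write $\partial_vD(A)=D(A\cup\{v\})-D(A)$ for $v\notin A$. Call $D$ *cross-submodular* if $\partial_{v_{ai}}D(A)$ does not increase when elements with labels other than $i$ are added to $A$. The second differences of $F_{Potts}$ vanish for two elements with different labels. Hence, for any submodular extension $F$, the function $F-F_{Potts}$ is cross-submodular. It also vanishes on $\emptyset$ and on all valid sets.

**Proof of Proposition 4.** We use the integrality gap instance of Kleinberg and Tardos (2002). It has $N=L$ variables, a complete graph with unit weights, and $\phi_a(i)=L\cdot[i=a]$. A constant labeling costs $L$, and any other labeling cuts at least $L-1$ edges. So $\min_x E(x)\ge L-1$.

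Let $D=F-F_{Potts}$ and $S_a=\{v_{ai}:i\ne a\}$, and put $S=\bigcup_aS_a$. We claim that $D(S)\le0$. Choose labels $c_a\ne a$ and define, for $0\le a\le L$,
$$P_a=\{v_{b,c_b}:b\le a\},\qquad Q_a=P_a\cup\bigcup_{b>a}S_b,\qquad\Phi_a=D(Q_a)+(L-2)D(P_a).$$
Then $\Phi_0=D(S)$ and $\Phi_L=0$, so it suffices to show that $\Phi_{a-1}\le\Phi_a$.

Write $i=c_a$. The set $Q_{a-1}\setminus Q_a$ consists of the $L-2$ elements $v_{aj}$ with $j\notin\{a,i\}$. Fix such a $j$. Form $R$ by adding to $P_{a-1}$ one element of $S_b$ for each $b>a$. If $b\ne j$, add $v_{bj}$. If $b=j$, add an element whose label is not $i$, which is possible since $L\ge3$. Both $R\cup\{v_{ai}\}$ and $R\cup\{v_{aj}\}$ are valid, so $\partial_{v_{aj}}D(R)=\partial_{v_{ai}}D(R)$.

Suppose $Q_a\subseteq A\subseteq Q_{a-1}\setminus\{v_{aj}\}$. Then $P_{a-1}\subseteq R\subseteq A$. No element of $A\setminus R$ has label $j$, and no element of $R\setminus P_{a-1}$ has label $i$. By Remark 1,
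$$\partial_{v_{aj}}D(A)\le\partial_{v_{aj}}D(R)=\partial_{v_{ai}}D(R)\le\partial_{v_{ai}}D(P_{a-1})=D(P_a)-D(P_{a-1}).$$
Adding the $L-2$ elements $v_{aj}$ to $Q_a$ one at a time and summing gives $\Phi_{a-1}\le\Phi_a$. This proves the claim.

Finally, $y=\mathbf 1_S/(L-1)$ lies in $\Delta$, and
$$f(y)=\frac{F(S)}{L-1}\le\frac{F_{Potts}(S)}{L-1}=\frac1{L-1}\binom L2=\frac L2.\qquad∎$$

**Proof of Proposition 5.** We use the standard optimal transport plan on a tree (see Do Ba et al., 2009). Given distributions $\pi,\rho$ on the leaves, visit the nodes from the leaves up to the root. At node $t$, pair off as much as possible of the still unpaired $\pi$-mass and $\rho$-mass in $C_t$. What remains in $C_t$ belongs to only one distribution and has size $|\pi(C_t)-\rho(C_t)|$. This is exactly the mass that is later paired across the edge above $t$. By (3), the resulting coupling has expected distance $\sum_t\ell_t|\pi(C_t)-\rho(C_t)|$.

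Suppose first that the graph is a forest. In each component, draw the label of one variable $a$ from $y_a$, and proceed outwards using the conditional distributions of these couplings. The random labeling $x$ satisfies $\mathbb E\,\mathbf 1_{A_x}=z(y)$ and $\mathbb E\,E(x)=\widetilde E(y)$. By convexity,
$$f(z(y))\le\mathbb E\,F(A_x)=\widetilde E(y).$$
For a decomposable $F$, sum this inequality over the $F_k$. The claim about $B_T$ then follows from (2). ∎

**Proof of Proposition 6.** The variables are the 28 two-element subsets and the 70 four-element subsets of the label set $\{1,\dots,8\}$. The graph is complete, with unit weights. We first construct a perturbation $D$ of $F_{Potts}$, and then choose the unaries.

*Two counting functions.* Let $J(A)$ be the number of labels $i$ such that $v_{ai}\in A$ for every pair $a\ni i$. For a four-element set $b$, put $c_{bi}=1$ if $i\in b$ and $c_{bi}=5$ otherwise. Let
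$$K(A)=\sum_i\max\{c_{bi}:|b|=4,\ v_{bi}\in A\},$$
where an empty maximum is zero.

On a valid set $J\le1$, because the variable $\{i,j\}$ cannot take both labels $i$ and $j$. On a valid set we also have $K\ge5$. Indeed, either some $b$ takes a label outside $b$, or the labels taken by the four-element variables meet every four-element set. In the second case there are at least five such labels.

*The perturbation.* Let $h(\alpha,\beta)=0$ if $\alpha\le0\le\beta$, and $h(\alpha,\beta)=-\alpha\beta$ otherwise. This function is continuous, and
$$\partial_\alpha h=\begin{cases}-\min(\beta,0),&\alpha<0,\\-\beta,&\alpha>0,\end{cases}\qquad\partial_\beta h=\begin{cases}-\alpha,&\beta<0,\\-\max(\alpha,0),&\beta>0.\end{cases}$$
Both derivatives are nonincreasing in both arguments. Define
$$D(A)=h\big(J(A)-1,\ K(A)-5\big)+5\big(1-|A|/98\big).$$
Then $D$ vanishes on $\emptyset$ and on all valid sets.

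Adding $v_{ai}$ raises at most one of $J$ and $K$, by an amount that depends only on the elements with label $i$. Adding elements with other labels never lowers $J$ or $K$. Hence $D$ is cross-submodular. For two elements with the same label, the second difference of $F_{Potts}$ is $-1$. So $F_\varepsilon=F_{Potts}+\varepsilon D$ is a submodular extension for all small $\varepsilon>0$, whatever the unaries.

*A point of improvement.* Let $\hat D$ be the Lovász extension of $D$, and let each $y_a$ be uniform on the set $a$. As the threshold runs through $[0,\frac14)$, $[\frac14,\frac12)$ and $[\frac12,1]$, the pair $(J,K)$ equals $(8,8)$, $(8,0)$ and $(0,0)$. The term $1-|A|/98$ integrates to zero. Therefore
$$\hat D(y)=\tfrac14(-21)+\tfrac14(35)+\tfrac12(-5)=1.$$
By continuity, $\hat D(y^\circ)>0$ for some $y^\circ\in\Delta$ with all coordinates positive.

*The unaries.* Let $\sigma$ be a subgradient at $y^\circ$ of the pairwise part of $\widetilde E$, and set $\phi_a(i)=-\log y^\circ_{ai}-\sigma_{ai}$. Then $\Psi=H-\widetilde E$ satisfies
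$$\Psi(y)\le\Psi(y^\circ)-\sum_a\mathrm{KL}(y_a\,\|\,y^\circ_a),$$
so $y^\circ$ is its unique maximiser.

On the compact set $\{y\in\Delta:\hat D(y)\le0\}$, the function $\Psi$ stays a fixed distance below $\Psi(y^\circ)$. Off that set, $\Psi-\varepsilon\hat D<\Psi$. So for small $\varepsilon>0$, equation (2) gives
$$B(F_\varepsilon)=\max_\Delta\,(\Psi-\varepsilon\hat D)<\Psi(y^\circ)=B(F_{Potts}).\qquad∎$$
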